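\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PSD}{\mathrm{PSD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Reversible Dynamics, Symmetric Cones,\\ and Hidden Quantum Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

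\begin{abstract}
Hidden quantum Markov models (HQMMs), or uniform locally purified states, are linear sequence models that give valid probabilities by construction. Which predictive state representations (PSRs) do they capture? The known obstructions concern the shape of an invariant cone of states. We find an obstruction from representation theory, and use it to answer the question completely for processes on an irreducible symmetric cone whose reversible operators are Zariski dense in its connected symmetry group. (i) On complex density matrices, an HQMM exists if and only if every operator is a decomposable positive map; similar criteria hold over the reals and quaternions. (ii) On the Lorentz cone in $\R^{1+n}$ one always exists, and for even $n$ the least memory dimension is $2^{n/2}$. (iii) On the octonionic cone none exists. In particular, we give a six-dimensional rational PSR that has no HQMM, although its only invariant cone is that of the $3\times3$ positive semidefinite matrices. The proofs rest on a rigidity theorem valid for all HQMMs. The same theorem characterizes uniform Born machines among PSRs with invertible operators, and separates HQMMs from locally purified states once actions are allowed.
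\end{abstract}

\section{Introduction}

A predictive state representation (PSR), or observable operator model, computes the probability of a sequence by multiplying one matrix per observation \citep{jaeger}. Nothing in this parameterization keeps the result non-negative. Hidden Markov models (HMMs), norm-observable operator models (NOOMs) \citep{zhao} and hidden quantum Markov models (HQMMs) \citep{mbw,adhikary} are subclasses in which non-negativity is automatic. \citet{source} matched them with three families of uniform tensor networks: non-negative matrix product states, Born machines and locally purified states. HQMMs contain the other two classes, and the main question left open there was how much of the PSR class they cover.

For HMMs the corresponding question has a geometric answer. A process has a finite HMM exactly when its minimal PSR preserves a polyhedral cone of states \citep{dharmadhikari,heller}. \citet{mw} showed that an HQMM yields a semidefinite representable (SDR) cone, that is, a projected slice of a cone of positive semidefinite matrices. Accordingly, \citet[Appendix~B]{source} proposed to characterize HQMMs by asking whether the cone of a PSR is semialgebraic, and then whether it is SDR. \citet{flw} later found the first PSRs with no HQMM, by forcing the cone to be transcendental. They asked for criteria that can be checked on the PSR itself.

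This leaves open what happens when the cone is SDR. \citet{mw} explain why that condition should not be expected to suffice, and give an exact reformulation in terms of the existence of a suitable cone of maps. To the best of our knowledge, however, no process with an SDR cone has been shown to lack an HQMM. The difficulty is that a quantum model can look very different from the PSR it simulates. For instance, transposition is not completely positive, yet a qubit process that uses it can be simulated by doubling the memory \citep{mw}. An impossibility proof has to exclude every such encoding in every dimension.

We show that reversible operators remove this freedom. After redundant memory is discarded, each of them must be implemented by a single Kraus operator. These Kraus operators form a projective representation whose norms are, up to constants, the square roots of the norms in the PSR. A large non-compact group has very few such representations. Once they are listed, the encoding is known, and we can read off which irreversible operators it supports.

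\paragraph{Summary of Contributions}
Section~\ref{sec:lifts} states the rigidity theorem. Section~\ref{sec:main} contains our main result, Theorem~\ref{thm:main}, which determines the processes that have an HQMM when the state space is an irreducible symmetric cone and the reversible operators are Zariski dense. It follows that no condition on the cone alone can characterize HQMMs. Section~\ref{sec:born} characterizes NOOMs, and hence uniform Born machines, among PSRs with invertible operators. Proofs are collected in Appendix~\ref{app:proofs}. Appendix~\ref{app:control} shows that the equivalence of HQMMs and locally purified states does not extend to controlled processes.

\paragraph{Notation}
All spaces are finite-dimensional and all alphabets are finite. For a word $w=y_1\cdots y_N$ we write $\tau_w=\tau_{y_N}\cdots\tau_{y_1}$, and likewise for other families of operators. The identity matrix is $I$, the standard basis vectors are $e_i$, the matrix units are $e_{ij}$, and $\dagger$ is the conjugate transpose. We put $\Ad_K(\rho)=K\rho K^\dagger$. A map $L$ is completely positive (CP) if $L=\sum_k\Ad_{K_k}$, and the $K_k$ are then its Kraus operators. Its adjoint for the trace pairing is $L^*$. We abbreviate positive semidefinite as PSD. Zariski closures are taken over $\R$.

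\section{Predictive State Representations and Their Quantum Lifts}
\label{sec:lifts}

A \emph{process} is a non-negative function $P$ on words with $P(\emptyset)=1$ and $\sum_yP(wy)=P(w)$.

\paragraph{Predictive State Representations}
A PSR for $P$ is a tuple $(V,\sigma,\{\tau_y\},x_0)$ with $P(w)=\sigma(\tau_wx_0)$. Here $V$ is a real vector space, $\sigma\in V^*$, $x_0\in V$, and the $\tau_y$ are linear operators with $\sum_y\sigma\tau_y=\sigma$. The tuple is \emph{minimal} if the vectors $\tau_wx_0$ span $V$ and the functionals $\sigma\tau_w$ span $V^*$. A minimal PSR is determined by $P$ up to a change of basis. An \emph{invariant cone} is a closed convex cone that contains $x_0$, is mapped into itself by every $\tau_y$, and on which $\sigma\geq0$.

\begin{definition}[Reversible group]
Let $\mathcal S$ be the closed convex cone generated by the operators $\tau_w$, including the identity. The reversible group of the PSR is $\Gamma=\{g\in GL(V):g,g^{-1}\in\mathcal S\}$. We write $\g$ for the Lie algebra of its Zariski closure.
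\end{definition}

For example, $\tau_y\in\Gamma$ if some sequence of later observations undoes the effect of $y$ on the normalized state.

\paragraph{Quantum Models}
A uniform locally purified state (uLPS) of \emph{memory} $D$ represents a function on words as
\begin{equation}\label{eq:lps}
f(w)=\tr\big(E\,L_w(\rho_0)\big),
\end{equation}
where $E,\rho_0$ are complex $D\times D$ PSD matrices and the $L_y$ are CP. It is an HQMM if $E=I$, $\tr\rho_0=1$ and $\sum_yL_y$ preserves the trace. An HQMM is a NOOM if $\rho_0$ has rank one and each $L_y$ has one Kraus operator. Every process with a uLPS has an HQMM of no greater memory (Lemma~\ref{lem:normalize}).

\subsection{The Rigidity of Quantum Lifts}

A minimal PSR is a quotient of the reachable part of any other model of the process \citep{ito,mw}. The next definition records this relationship. By a \emph{matrix algebra of size $D$} we mean the algebra of all complex $D\times D$ matrices with a given block diagonal shape.

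\begin{definition}[Lifts, covers and retracts]
A lift of $V$ is a triple $(\mathcal A,W,\pi)$, where $\mathcal A$ is a matrix algebra, $W$ is a real space of Hermitian elements of $\mathcal A$ containing a positive definite one, and $\pi:W\to V$ is a linear surjection on whose kernel the trace vanishes. A CP map $L:\mathcal A\to\mathcal A$ \emph{covers} an operator $\tau$ on $V$ if $LW\subseteq W$ and $\pi L=\tau\pi$ on $W$.

A \emph{retract} of this lift is a lift $(\mathcal B,W',\pi')$ of no greater size, with CP maps $j:\mathcal B\to\mathcal A$ and $q:\mathcal A\to\mathcal B$, such that $j$ preserves the trace and
\[
qj=\id,\qquad qW=W',\qquad jW'\subseteq W,\qquad \pi'q=\pi\text{ on }W,\qquad \pi j=\pi'\text{ on }W'.
\]
\end{definition}

Every uLPS gives a lift of the minimal PSR in which all $\tau_y$ are covered (Lemma~\ref{lem:lift}). Nothing is lost in passing to a retract: if $L$ covers $\tau$ then so does $qLj$, and the boundary matrices become $q(\rho_0)$ and $j^*(E)$.

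\begin{theorem}[Rigidity]\label{thm:rigid}
Every lift has a retract $(\mathcal B,W',\pi')$ with the following properties.
\begin{enumerate}
\item[(i)] If $g$ and $g^{-1}$ are both covered, then $g$ has exactly one cover, and it is of the form $\Ad_K$.
\item[(ii)] Let $\Gamma$ be any group of covered operators containing the positive scalars, and let $\g$ be the Lie algebra of its Zariski closure. There is a homomorphism of real Lie algebras $\kappa:\g\to\mathcal B$, with $\kappa(\id)=I/2$, such that $\Ad_{\exp\kappa(Z)}$ covers $\exp Z$. For some constant $C$,
\begin{equation}\label{eq:growth}
C^{-1}\|\exp Z\|\leq\|\exp\kappa(Z)\|^2\leq C\|\exp Z\|\qquad\text{for all }Z\in\g.
\end{equation}
\end{enumerate}
\end{theorem}

We call such a retract \emph{rigid}. Its construction adapts the use of idempotent maps in the injective envelope of \citet{hamana} to maps that need not be unital and that act on a quotient. For a compact group of symmetries, Equation~\ref{eq:growth} gives no information. Its force comes from operators that stretch the state space, as conditioning on a weak measurement does.

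\section{Symmetric Cones, Positive Maps, and Hidden Quantum Markov Models}
\label{sec:main}

A cone is \emph{symmetric} if it is self-dual and its linear automorphisms act transitively on its interior. These are the state spaces of quantum theory and its Jordan-algebraic relatives. Apart from the half-line, the irreducible ones are the following \citep{fk}:
\begin{itemize}
\item the cones $\PSD_d(\F)$ of $d\times d$ PSD matrices over $\F=\R$, $\CC$ or the quaternions $\HH$, for $d\geq3$;
\item the Lorentz cones $\{(t,v)\in\R\times\R^n:t\geq\|v\|\}$ for $n\geq2$, which include the $2\times2$ matrix cones;
\item the $27$-dimensional cone $\PSD_3(\OO)$ over the octonions.
\end{itemize}
Each is a slice of a real PSD cone, so each is SDR. The automorphism group of such a cone $\Omega$ has Lie algebra $\g(\Omega)=\R\,\id\oplus\s$, where $\s$ is respectively $\mathfrak{sl}_d(\F)$, $\mathfrak{so}(1,n)$ or $\mathfrak e_{6(-26)}$.

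\begin{definition}[Full PSR]
A PSR is full on $\Omega$ if $\Omega$ is an invariant cone spanning $V$ and $\g\supseteq\g(\Omega)$.
\end{definition}

A full PSR is minimal, because $\g(\Omega)$ acts irreducibly on $V$. Fullness places no restriction on which positive maps occur. Given linear maps $\Phi_1,\dots,\Phi_m$ preserving $\Omega$, choose a basis $\{N_k\}$ of $\s$ consisting of nilpotent elements, and choose $x_0$ and $\sigma$ interior to $\Omega$ and its dual with $\sigma(x_0)=1$. Take the operators $\epsilon\Phi_i$ and $\epsilon\exp(\pm N_k)$ for small $\epsilon>0$, and give the remaining probability to one more observation that resets the state to $x_0$. The resulting PSR is full.

\begin{theorem}[Quantum realization on symmetric cones]\label{thm:main}
Let $P$ have a PSR that is full on $\Omega$.
\begin{enumerate}
\item[(a)] If $\Omega=\PSD_d(\CC)$, $d\geq3$, then $P$ has an HQMM if and only if every $\tau_y$ is decomposable, that is, of the form
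\[
X\mapsto\sum_kA_kXA_k^\dagger+\sum_kB_kX^TB_k^\dagger .
\]
\item[(b)] If $\Omega=\PSD_d(\F)$ with $\F=\R$ or $\HH$, $d\geq3$, then $P$ has an HQMM if and only if every $\tau_y$ is of the form $X\mapsto\sum_kA_kXA_k^\dagger$ with $A_k\in\F^{d\times d}$.
\item[(c)] If $\Omega$ is the Lorentz cone in $\R^{1+n}$, then $P$ has an HQMM. The least possible memory $D$ satisfies $2^{\lfloor n/2\rfloor}\leq D\leq2^{\lceil n/2\rceil}$.
\item[(d)] If $\Omega=\PSD_3(\OO)$, then $P$ has no HQMM.
\end{enumerate}
In (a) and (b), whenever an HQMM exists there is one of memory at most $d\dim_\R\F$.
\end{theorem}

Parts (a) and (b) replace a search over all memory dimensions by one semidefinite feasibility problem per observation. Part (a) also gives decomposability an operational meaning. The usual reason to reject a map that is positive but not CP is that it fails on half of an entangled pair. Here we see only the time series of a single system. Alongside a Zariski dense set of reversible operators, the maps that a finite quantum memory can imitate are exactly the decomposable ones.

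\paragraph{A Six-Dimensional Example}
Let $V$ be the real symmetric $3\times3$ matrices and let $\sigma=\tr$. Let $S$ be the cyclic permutation matrix with $Se_i=e_{i+1}$, let $R=I+e_{12}$, and let
\[
\Phi(X)=2\diag(X_{11}+X_{22},\;X_{22}+X_{33},\;X_{33}+X_{11})-X
\]
be the positive map of \citet{choi}. Define
\begin{equation}\label{eq:example}
\begin{gathered}
\tau_1=\tfrac1{16}\Ad_S,\qquad\tau_2=\tfrac1{16}\Ad_R,\qquad\tau_3=\tfrac1{16}\Ad_{R^{-1}},\qquad\tau_4=\tfrac1{16}\Phi,\\
\tau_5(X)=\tfrac1{24}(5X_{11}+4X_{22}+5X_{33})\,I,\qquad x_0=\tfrac1{665}\diag(241,211,213).
\end{gathered}
\end{equation}

\begin{corollary}[An SDR cone does not suffice]\label{cor:example}
Equation~\ref{eq:example} defines a stationary process whose only invariant cone is $\PSD_3(\R)$, and which has no HQMM of any finite memory.
\end{corollary}

At every step this process resets with probability at least $1/2$, so it mixes exponentially fast. Replacing $\Phi$ by $3\,\id$ gives a PSR with the same unique cone that does have an HQMM. Thus the cone cannot determine the answer. Moreover, $P(ww')$ is the trace of a product of two $3\times3$ PSD matrices, one depending on $w$ and one on $w'$. Lower bounds on PSD rank across a single cut, which underlie the non-uniform separations of \citet{cuevas} and \citet{glasser}, therefore cannot detect this example.

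\paragraph{Jordan Algebras and Quantum Simulation}
Several earlier results are close in spirit to Theorem~\ref{thm:main}. \citet{mg} show that the unrestricted probabilistic theories that embed in quantum theory are the special Euclidean Jordan algebras, assuming that each state and effect has a single quantum representative. We assume nothing about the encoding, and obtain its form from the dynamics. \citet{bgw} exclude the octonionic algebra using composite systems, which do not appear here. The exponential bound in (c) comes from forcing anticommutation relations, as \citet{tsirelson} did for Bell correlations. The sufficiency half of (a) is the doubling construction that \citet{mw} gave for a qubit. The new content of the theorem lies in its necessity statements.

\section{Uniform Born Machines and Reversible Hidden Quantum Markov Models}
\label{sec:born}

NOOMs are the non-terminating uniform Born machines \citep{source}. Rigidity identifies what distinguishes them from general HQMMs. If every $\tau_y$ is invertible, add a formal letter $y^{-1}$ with operator $\tau_y^{-1}$ for each $y$. We call the function $\sigma(\tau_wx_0)$ on this larger alphabet the \emph{two-sided extension} of $P$.

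\begin{theorem}[NOOMs are the HQMMs that can be undone]\label{thm:born}
Suppose that all operators of the minimal PSR of $P$ are invertible. Then $P$ has a NOOM if and only if its two-sided extension has a uLPS. If every $\tau_y$ lies in the reversible group and $P$ has an HQMM of memory $D$, then $P$ has a NOOM of memory at most $D^2$.
\end{theorem}

Call a PSR \emph{strongly irreducible} if its operators preserve no non-empty finite union of proper non-zero subspaces.

\begin{corollary}\label{cor:decide}
For strongly irreducible PSRs with invertible operators and algebraic entries, it is decidable whether an equivalent NOOM exists.
\end{corollary}

\paragraph{A Test with Negative Probabilities}
The proof of Theorem~\ref{thm:born} shows that if $P$ has a NOOM, then inserting inverses of whichever $\tau_y$ are invertible never makes $\sigma(\tau_wx_0)$ negative. Consider the HMM used by \citet{source} to separate HMMs from NOOMs:
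\[
\tau_1=\begin{pmatrix}1/4&1/2\\3/4&0\end{pmatrix},\qquad\tau_2=\begin{pmatrix}0&0\\0&1/2\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad\sigma=(1,1).
\]
Here $\sigma(\tau_2\tau_1^{-2}x_0)=-2/3$, which confirms their conclusion. The criterion used in their proof, that one reachable state is a proper convex combination of two others, is not sufficient by itself. A mixture of two biased coins satisfies it and has a NOOM with diagonal operators. The reason is that $\pi$ can map a pure quantum state to an interior point of the cone.

\section{Conclusion}

We determined which full processes on irreducible symmetric cones can be generated with finite quantum memory. The answer depends on how the symmetries of the process can be represented on a Hilbert space, which the SDR property of the cone does not capture. Our results concern exact realization. They do not settle the realization problem for processes with few reversible operators, and they give no rate at which memory must grow when the process in Equation~\ref{eq:example} is approximated.

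Rigidity also applies when an agent can act on the system. In Appendix~\ref{app:control} we construct a controlled process that has a uLPS of memory three and cannot be run on any finite quantum memory.

\appendix

\section{Proofs of Theorems}
\label{app:proofs}

We begin with three lemmas. The first is a version of the uLPS--HQMM equivalence of \citet{source} that needs no assumption on the spectrum.

\begin{lemma}\label{lem:normalize}
If a process has a uLPS, then it has an HQMM in which the memory, the rank of $\rho_0$ and the number of Kraus operators of each $L_y$ are no larger.
\end{lemma}

\begin{proof}
The span $H$ of the ranges of all $L_w(\rho_0)$ is invariant under the Kraus operators, so we may restrict to it. Some finite sum $\rho_*$ of matrices $L_w(\rho_0)$ is then positive definite. Let $L=\sum_yL_y$. Since $\sum_yP(wy)=P(w)$, each PSD matrix $E_k=(L^*)^k(E)$ can replace $E$ in Equation~\ref{eq:lps}. Hence $\tr(E_k\rho_*)$ is constant, and the $E_k$ are bounded. A limit point $E_*$ of their Ces\`aro means can also replace $E$, and it satisfies $\sum_KK^\dagger E_*K=E_*$, where the sum runs over all Kraus operators. Thus each $K$ preserves $\ker E_*$. On $H/\ker E_*$, with the inner product defined by $E_*$, the induced model is an HQMM.
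\end{proof}

\begin{lemma}\label{lem:lift}
Let $f(w)=\sigma(\tau_wx_0)$ be a non-zero function given by a minimal tuple, not necessarily normalized. A uLPS for $f$ of memory $D$ gives a lift of size at most $D$ in which every $\tau_y$ is covered, $x_0=\pi(\rho_0)$ for a PSD $\rho_0\in W$, and $\sigma\pi=\tr(E\,\cdot)$ on $W$ for a PSD $E$. If the uLPS has $E=I$, the lift has $E=I$ and the covers are restrictions of the $L_y$.
\end{lemma}

\begin{proof}
Restrict to $H$ as above, and pass to the quotient by $\bigcap_w\ker L_w^*(E)$, which is also invariant under the Kraus operators. For some finite set $F$ of words, $\sum_{v\in F}L_v^*(E)$ is now positive definite, and we use it as the inner product. If $E=I$, we take $F=\{\emptyset\}$. Let $W$ be the real span of the $L_w(\rho_0)$, and set $\pi(L_w(\rho_0))=\tau_wx_0$. This is well defined because $\tr(EL_vL_w(\rho_0))=\sigma\tau_v(\tau_wx_0)$ and the $\sigma\tau_v$ span $V^*$. It is onto because the $\tau_wx_0$ span $V$. Finally, $\tr=\sum_{v\in F}\sigma\tau_v\pi$ on $W$.
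\end{proof}

\begin{lemma}\label{lem:bounded}
In any lift there is a constant $C$ such that $C^{-1}\|\tau\|\leq\|L\|\leq C\|\tau\|$ whenever $L$ covers $\tau$. The covered operators form a closed semialgebraic convex cone $\mathcal T$ that contains $\id$ and is closed under composition. In particular, if all $\tau_y$ are covered, so is the whole reversible group.
\end{lemma}

\begin{proof}
The first inequality holds because $\tau=\pi Ls$ for a fixed linear right inverse $s$ of $\pi$. For the second, write $\tr=\ell\pi$ on $W$ and choose $\rho_*\in W$ with $\rho_*\geq I$. The Kraus operators of $L$ satisfy
\[
\sum_k\|K_k\|_F^2=\tr L(I)\leq\tr L(\rho_*)=\ell(\tau\pi\rho_*),
\]
where $\|\cdot\|_F$ is the Frobenius norm. The pairs $(L,\tau)$ with $L$ covering $\tau$ form a closed semialgebraic convex cone. Its projection $\mathcal T$ is convex and semialgebraic, and is closed by the bound just proved. A composition of covers is a cover of the composition.
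\end{proof}

\subsection*{Theorem~\ref{thm:rigid} (Rigidity)}

We use the following theorem of \citet{ce}. If $\Psi$ is a unital CP idempotent on a unital $C^*$-algebra, there are a $C^*$-algebra $\mathcal B$ and a linear bijection $\iota$ from $\mathcal B$ onto the range of $\Psi$ such that $\iota$ and $\iota^{-1}$ are completely positive. In finite dimension, $\mathcal B$ is a matrix algebra.

\begin{proof}
A retract of a retract is a retract. Choose one whose algebra has the least dimension, and rename it $(\mathcal A,W,\pi)$.

\emph{Step 1: only the identity covers the identity.}
Let $L$ cover $\id$. Its powers also cover $\id$, so they are bounded by Lemma~\ref{lem:bounded}. A limit point $\Pi$ of their Ces\`aro means covers $\id$ and satisfies $L\Pi=\Pi$, and hence $\Pi^2=\Pi$.

Let $p$ be the support projection of $\Pi(I)$ and let $b=\Pi(I)^{1/2}$, which is invertible in $p\mathcal Ap$. By positivity, the range of $\Pi$ lies in $p\mathcal Ap$. Since $\Pi(b^2)=b^2$, the map $\Psi=\Ad_{b^{-1}}\Pi\Ad_b$ is a unital CP idempotent on $p\mathcal Ap$. With $\mathcal B$ and $\iota$ as above, put
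\[
j=\Ad_b\,\iota,\qquad q=\iota^{-1}\Ad_{b^{-1}}\Pi .
\]
These maps are CP, with $qj=\id$ and $jq=\Pi$. As $j$ is positive and injective, $\tr j(\cdot)=\tr(a\,\cdot)$ for a positive definite $a\in\mathcal B$. Replacing $j$ by $j\Ad_{a^{-1/2}}$ and $q$ by $\Ad_{a^{1/2}}q$ makes $j$ trace-preserving.

Set $W'=qW$ and $\pi'=\pi j$. Then $jW'=\Pi W\subseteq W$ and $\pi'q=\pi\Pi=\pi$, and the trace vanishes on $\ker\pi'$. If $\rho_*\in W$ is positive definite, then $j(I)\leq c\rho_*$ for some $c>0$, so $I\leq c\,q(\rho_*)$. Thus $(\mathcal B,W',\pi')$ is a lift. To compare sizes, let $p_1\leq p_2$ be distinct projections in $\mathcal B$. The support of $j(p_2)$ strictly contains that of $j(p_1)$, since $j(p_2)\leq c\,j(p_1)$ would give $p_2\leq c\,p_1$. Applying this to a maximal chain of projections shows that the size of $\mathcal B$ is at most that of $\mathcal A$.

We have constructed a retract whose dimension is the rank of $\Pi$. Minimality forces $\Pi=\id$, and so $L=L\Pi=\Pi=\id$.

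\emph{Step 2: proof of (i).}
Let $L$ cover $g$ and $L'$ cover $g^{-1}$. By Step 1, $L'L=LL'=\id$, so $L$ is unique. Choose Kraus operators for $L$ and $L'$ that each map one block into one block. A product of a Kraus operator of $L$ and one of $L'$, in either order, is a Kraus operator of the identity. It is therefore a scalar on one block, possibly zero.

Fix a block $i$. There are Kraus operators $K$ of $L$, from $i$ to some block $k$, and $K'$ of $L'$, from $k$ to $i$, with $K'K$ a non-zero scalar. Then $KK'$ is a non-zero scalar as well, so $K'$ is a bijection between the two blocks. For any other Kraus operator $\widetilde K$ of $L$ leaving block $i$, the product $\widetilde KK'$ is a scalar on block $k$, so $\widetilde K$ is a multiple of $K$. In the same way, all Kraus operators of $L'$ leaving block $k$ are multiples of $K'$, so $i\mapsto k$ is a permutation. Hence $L$ permutes the blocks and acts on each by one invertible Kraus operator. The sum of these operators is a single Kraus operator for $L$ on $\mathcal A$.

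\emph{Step 3: proof of (ii).}
The group $G=\{g:g,g^{-1}\in\mathcal T\}$ is semialgebraic by Lemma~\ref{lem:bounded}. A semialgebraic set has the same dimension as its Zariski closure \citep[Section~2.8]{bcr}. So $G$ has an interior point in its Zariski closure, which is a Lie group, and is therefore an open subgroup of it. As $\Gamma\subseteq G$, the Lie algebra of $G$ contains $\g$.

By (i), sending $g\in G$ to its cover $L_g$ is a homomorphism. It is locally bounded and has closed graph, so it is continuous, and hence smooth. On the identity component the permutation of blocks is trivial, so $L_g$ lies in the closed group $\{\Ad_K:K\in\mathcal A\text{ invertible}\}$. The Lie algebra of that group consists of the maps $\rho\mapsto Y\rho+\rho Y^\dagger$ with $Y\in\mathcal A$. The element $Y$ is unique if each of its blocks is required to have real trace, and such elements form a Lie subalgebra. Differentiating $g\mapsto L_g$ thus defines $\kappa$. The cover of $t\,\id$ is $t\,\id$, so $\kappa(\id)=I/2$. Equation~\ref{eq:growth} follows from Lemma~\ref{lem:bounded}, because $\|\Ad_K\|$ is comparable to $\|K\|^2$.
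\end{proof}

Applying Equation~\ref{eq:growth} to $tZ$ as $t\to\infty$ gives the form that we use below:
\begin{equation}\label{eq:half}
\max\re\operatorname{spec}\kappa(Z)=\tfrac12\max\re\operatorname{spec}Z .
\end{equation}

\subsection*{Theorem~\ref{thm:main} (Quantum realization on symmetric cones)}

\begin{proof}
In Steps 1--4, suppose that $P$ has an HQMM of memory $D$. By Lemmas~\ref{lem:lift} and~\ref{lem:bounded} and Theorem~\ref{thm:rigid}, there is a rigid lift, acting on a space $H$ of dimension at most $D$, in which every $\tau_y$ is covered and $\kappa$ is defined on $\g(\Omega)$. Steps 1--3 treat $\Omega=\PSD_d(\F)$ with $\F=\R,\CC,\HH$. For $A\in\F^{d\times d}$, write $U_A$ for the operator $X\mapsto AXA^\dagger$ on $V$.

\emph{Step 1: the possible encodings.}
An element $Z\in\mathfrak{sl}_d(\F)$ acts on $V$ by $X\mapsto ZX+XZ^\dagger$. Through $\kappa$, the space $H$ is then a complex representation of the real semisimple Lie algebra $\mathfrak{sl}_d(\F)$, and so a direct sum of irreducible ones. Let $h=e_{11}-I/d$. Its least eigenvalue on $V$ is $-2/d$. By Equation~\ref{eq:half} with $Z=-h$, its least eigenvalue on each irreducible summand is at least $-1/d$. We compute this eigenvalue from the highest weight, written as a partition $\lambda$ with last part zero and sum $|\lambda|$.
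\begin{itemize}
\item For $\F=\R$, the summand is a representation $H_\lambda$ of $\mathfrak{sl}_d(\CC)$. The least eigenvalue is $-|\lambda|/d$, so $|\lambda|\leq1$.
\item For $\F=\CC$, the summand is $H_\lambda\otimes\overline{H_\mu}$. The least eigenvalue is $-(|\lambda|+|\mu|)/d$, so $|\lambda|+|\mu|\leq1$.
\item For $\F=\HH$, the summand is a representation $H_\lambda$ of $\mathfrak{sl}_{2d}(\CC)$, and $h$ becomes $\diag(1,1,0,\dots,0)-I/d$. The least eigenvalue is $\lambda_{2d-1}-|\lambda|/d$. Thus $1\geq|\lambda|-d\lambda_{2d-1}\geq(d-1)\lambda_{2d-1}$. As $d\geq3$, we get $\lambda_{2d-1}=0$ and $|\lambda|\leq1$.
\end{itemize}
Every summand is therefore trivial, the defining representation, or, for $\F=\CC$, its complex conjugate. So $H=H_0\oplus H_1$, where the action is zero on $H_0$, and on $H_1$ it is the restriction of a unital homomorphism of real associative algebras $\Lambda:\F^{d\times d}\to\operatorname{End}(H_1)$. We extend $\Lambda(A)$ by zero on $H_0$. The direct sum need not be orthogonal.

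\emph{Step 2: a sum of squares.}
The group $SL_d(\F)$ is generated by exponentials. For $g$ in this group, $U_g$ is thus covered by the map with the single Kraus operator $\id_{H_0}\oplus\Lambda(g)|_{H_1}$. The group is also transitive on non-zero vectors, so any rank-one matrix is
\[
A=g\,e_{11}\,g'=\lim_{t\to\infty}e^{-t(1-1/d)}\,g\exp(th)\,g'
\]
for some $g,g'\in SL_d(\F)$. Rescale the Kraus operators by the same factor and pass to the limit. The part on $H_0$ vanishes, and we find that $\Ad_{\Lambda(A)}$ covers $U_A$.

Let $\tau=\tau_y$ be covered by $\sum_k\Ad_{K_k}$, and put $b(u,v)=v^\dagger\tau(uu^\dagger)v\in\R$ for $u,v\in\F^d$. As operators on $V$,
\[
U_{e_1v^\dagger}\;\tau\;U_{ue_1^\dagger}=b(u,v)\,U_{e_{11}} .
\]
Apply the covers of these operators to a positive definite $\rho_*\in W$. Since the trace factors through $\pi$, taking traces gives
\[
\sum_k\big\|\Lambda(e_1v^\dagger)\,K_k\,\Lambda(ue_1^\dagger)\,\rho_*^{1/2}\big\|_F^2=b(u,v)\,\big\|\Lambda(e_{11})\,\rho_*^{1/2}\big\|_F^2 .
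\]
The last norm is non-zero, because $\Ad_{\Lambda(e_{11})}$ covers a non-zero operator. Since $\Lambda$ is real-linear, $b$ is a sum of squares of real-valued, real-bilinear forms $\beta(u,v)$.

\emph{Step 3: necessity in (a) and (b).}
We have $b(us,vt)=b(u,v)$ for unit scalars $s,t\in\F$. We may therefore replace each $\beta^2$ by its average over $s$ and $t$.
\begin{itemize}
\item For $\F=\R$, we have $\beta=v^TAu$ for some matrix $A$.
\item For $\F=\CC$, we have $\beta=\re(v^\dagger Au)+\re(v^\dagger B\bar u)$. The average of $\beta^2$ is $\frac12|v^\dagger Au|^2+\frac12|v^\dagger B\bar u|^2$.
\item For $\F=\HH$, consider the forms $\beta=\sum_\varepsilon\re(\varepsilon\,v^\dagger A_\varepsilon u)$, with $\varepsilon$ ranging over the four basis quaternions. For uniform $s$ and $t$, the map $z\mapsto\bar tzs$ is a uniform element of $SO(4)$, whose entries are uncorrelated with mean square $1/4$. So the average of $\beta^2$ is $\frac14\sum_\varepsilon|v^\dagger A_\varepsilon u|^2$. This also shows that $(A_\varepsilon)\mapsto\beta$ is injective. Both spaces have real dimension $16d^2$, so every $\beta$ is of this form.
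\end{itemize}
Now $|v^\dagger Au|^2=v^\dagger A(uu^\dagger)A^\dagger v$, and over $\CC$ we have $|v^\dagger B\bar u|^2=v^\dagger B(uu^\dagger)^TB^\dagger v$. The function $b$ determines $\tau$, so $\tau$ has the stated form.

\emph{Step 4: part (d) and the lower bound in (c).}
We use these standard facts \citep[Chapters~III--V]{fk}. The space $V$ is a simple Euclidean Jordan algebra with a unit $e$. The multiplication operators $M_a$ lie in $\g(\Omega)$, as do the derivations. For a primitive idempotent $c$, the operator $2M_c$ is diagonalizable with eigenvalues $0,1,2$. The identity component of the Jordan automorphism group is transitive on primitive idempotents. Every $a\in V$ equals $\sum_i\alpha_ic_i$, where the $\alpha_i$ are real and the $c_i$ are orthogonal primitive idempotents with sum $e$.

Put $\varphi(a)=\kappa(2M_a)$, so that $\varphi(e)=I$. Fix a primitive idempotent $c$. The operator $2M_c$ is a real scalar plus an $\R$-diagonalizable element of the semisimple algebra $\s$. Hence $\varphi(c)$ is diagonalizable with real eigenvalues. By Equation~\ref{eq:half} with $Z=\pm2M_c$, the least of them is $0$ and the greatest is $1$. Let $H_1\neq0$ be the sum of its eigenspaces with integer eigenvalues. Then $\varphi(c)$ is idempotent on $H_1$. Commutation with $2M_c$ is diagonalizable on $\g(\Omega)$ with integer eigenvalues, so $H_1$ is invariant under $\kappa(\g(\Omega))$. We restrict to $H_1$.

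Any other primitive idempotent is $c'=kc$, where $k$ is a product of exponentials of derivations. Then $M_{c'}=kM_ck^{-1}$, so $\varphi(c')$ is conjugate to $\varphi(c)$ on $H_1$ and is also idempotent. For $a=\sum_i\alpha_ic_i$, the idempotents $\varphi(c_i)$ sum to $I$. Taking traces shows that their ranges form a direct sum, so $\varphi(c_i)\varphi(c_k)=0$ for $i\neq k$. It follows that $\varphi(a^2)=\varphi(a)^2$. Thus $\varphi$ is a unital Jordan homomorphism into $\operatorname{End}(H_1)$, and it is injective because $V$ is simple.

\citet{albert} proved that the Hermitian $3\times3$ octonionic matrices are not isomorphic to a Jordan algebra of real or complex matrices. This gives (d). For the Lorentz cone, the Jordan product satisfies $(0,v)\circ(0,v')=\langle v,v'\rangle e$. The operators $\varphi(0,e_i)$ are therefore $n$ anticommuting involutions. They make $H_1$ a module over the complex Clifford algebra on $n$ generators, so $D\geq\dim H_1\geq2^{\lfloor n/2\rfloor}$.

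\emph{Step 5: sufficiency in (a) and (b).}
Regard $\F^d$ as $\R^D$ with $D=d\dim_\R\F$. The maps $u\mapsto A_ku$ and $u\mapsto B_k\bar u$ are real $D\times D$ matrices $K$, and $\tau_y(uu^\dagger)=\sum_K(Ku)(Ku)^\dagger$. Take them as the Kraus operators of $L_y$. Write $x_0=\sum_iu_iu_i^\dagger$, and let $\rho_0$ be the sum of the outer products of the $u_i$ as vectors in $\R^D$. Let $E$ be the matrix of the non-negative real quadratic form $u\mapsto\sigma(uu^\dagger)$. This is a uLPS for $P$, and Lemma~\ref{lem:normalize} applies.

\emph{Step 6: the upper bound in (c).}
Take anticommuting Hermitian involutions $\gamma_0,\dots,\gamma_n$ of size $D=2^{\lceil n/2\rceil}$. Put $\gamma(v)=\sum_{i=1}^nv_i\gamma_i$ and $\psi(t,v)=tI+\gamma(v)$. Then $\psi(x)$ is PSD exactly when $x\in\Omega$, and $\tr(\psi(x)\psi(x'))=D\langle x,x'\rangle$. By self-duality, every functional $\ell$ that is non-negative on $\Omega$ equals $\tr(E_\ell\,\psi(\cdot))$ for a PSD matrix $E_\ell$.

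By \citet{ls}, the extreme rays of the cone of linear maps preserving $\Omega$ are spanned by automorphisms of $\Omega$ and by rank-one maps $x\mapsto\ell(x)x'$, with $x'\in\Omega$ and $\ell\geq0$ on $\Omega$. Under $\psi$, such a rank-one map is the restriction of the CP map $\rho\mapsto\tr(E_\ell\rho)\psi(x')$. The automorphisms are generated by positive scalars, reflections of $\R^n$ and Lorentz boosts. For a unit vector $v$, the reflection along $v$ has Kraus operator $\gamma_0\gamma(v)$, and the boosts along $v$ have Kraus operators $\exp(s\gamma(v))$. Hence there are CP maps $L_y$ with $L_y\psi=\psi\tau_y$. Together with $\psi(x_0)$ and $E_\sigma$ they form a uLPS for $P$, and Lemma~\ref{lem:normalize} completes the proof.
\end{proof}

\subsection*{Corollary~\ref{cor:example} (An SDR cone does not suffice)}

\begin{proof}
\citet{choi} proved that the form
\[
v^T\Phi(uu^T)v=\sum_iu_i^2v_i^2+2\sum_iu_{i+1}^2v_i^2-2\sum_{i<k}u_iu_kv_iv_k,
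\]
with indices modulo $3$, is non-negative and is not a sum of squares of real bilinear forms. So $\Phi$ preserves $\PSD_3(\R)$ and is not of the form in Theorem~\ref{thm:main}(b).

The traces of $\tau_1(X),\dots,\tau_4(X)$ add up to $(6X_{11}+8X_{22}+6X_{33})/16$, so $\sum_y\tau_y$ preserves the trace. For $X=\diag(a,b,c)$,
\[
\sum_y\tau_y(X)=\tfrac1{16}\diag(3a+4b+c,\;a+3b+2c,\;2a+b+3c)+\tfrac1{24}(5a+4b+5c)I .
\]
Substitution shows that $x_0$ is fixed. Hence Equation~\ref{eq:example} defines a stationary process.

The matrices $R^{\pm1}$ and $S$ generate $I\pm e_{12}$, $I\pm e_{23}$ and $I\pm e_{31}$, and so all of $SL_3(\mathbb Z)$. Thus $U_g\in\Gamma$ for every $g\in SL_3(\mathbb Z)$. This group is Zariski dense in $SL_3(\R)$, so the PSR is full, and Theorem~\ref{thm:main}(b) rules out an HQMM.

Finally, let $\mathcal C$ be an invariant cone. It contains $\lim_kk^{-2}U_{R^k}(x_0)$, a positive multiple of $e_{11}$. Acting by $SL_3(\mathbb Z)$, we see that it contains $uu^T$ for every primitive integer vector $u$, and so contains $\PSD_3(\R)$. Dually, $\lim_kk^{-2}\tr U_{R^k}(X)=X_{22}$ is non-negative on $\mathcal C$. So is $v^TXv$ for every primitive integer vector $v$, which gives $\mathcal C\subseteq\PSD_3(\R)$.
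\end{proof}

\subsection*{Theorem~\ref{thm:born} (NOOMs are the HQMMs that can be undone)}

\begin{proof}
Recall that the Drazin inverse of a linear operator $X$ is the unique $Y$ with $XY=YX$, $YXY=Y$ and $X^{m+1}Y=X^m$ for large $m$. It is a polynomial in $X$ over the ground field.

Suppose that $P$ has a NOOM, and take the lift from Lemma~\ref{lem:lift}, in which $\Ad_{K_y}$ covers $\tau_y$. Let $K_y'$ be the Drazin inverse of $K_y$. The defining identities involve only products, so $\Ad_{K_y'}$ is the Drazin inverse of $\Ad_{K_y}$ on Hermitian matrices. It thus equals $p(\Ad_{K_y})$ for a real polynomial $p$, and covers $p(\tau_y)$. We have $\tau_y^{m+1}p(\tau_y)=\tau_y^m$, so $p(\tau_y)=\tau_y^{-1}$ whenever $\tau_y$ is invertible. Assigning $\Ad_{K_y'}$ to the letter $y^{-1}$ gives a uLPS for the two-sided extension. The argument treats each letter separately, which justifies the test in Section~\ref{sec:born}.

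Conversely, a uLPS of memory $D$ for the two-sided extension gives a lift of size at most $D$ in which all $\tau_y^{\pm1}$ are covered. By Lemma~\ref{lem:bounded}, so does an HQMM of memory $D$ for $P$ when all $\tau_y$ lie in the reversible group. In a rigid retract each $\tau_y$ is covered by a single $\Ad_{K_y}$, so $P(w)=\tr(EK_w\rho_0K_w^\dagger)$ with $E$ and $\rho_0$ PSD. Purify $\rho_0$ with a second copy of the memory, use $K_y\otimes I$ and $E\otimes I$, and apply Lemma~\ref{lem:normalize}.
\end{proof}

\subsection*{Corollary~\ref{cor:decide}}

\begin{proof}
Irreducibility implies that the PSR is minimal. Let $n=\dim V$. Let $\Delta$ be the group generated by the $\tau_y$ and the positive scalars. Let $G^0$ be the identity component of its Zariski closure as a Lie group, $\g$ the Lie algebra of $G^0$, and $m$ the number of components. The Zariski closure of a finitely generated group of matrices with algebraic entries is computable \citep{djk}, and the single generator $2\,\id$ accounts for the scalars. Connected components of a real algebraic set can be counted effectively, so $m$ is computable. We show that if a NOOM exists, then one of memory at most $mn^{n^2}$ exists.

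As in the previous proof, take a rigid lift covering $\Delta$. Strong irreducibility makes $V$ irreducible under $\g$, so $\g$ is the sum of its center and a semisimple algebra $\s$. The image under $\pi$ of the PSD elements of $W$ is a closed pointed cone preserved by $G^0$. By Schur's lemma, a central element $Z$ that is not a real scalar generates a copy of $\CC$. Some $\exp(tZ)$ is then a negative scalar, which is impossible. So the center is $\R\,\id$. If $\s$ had a compact simple ideal, averaging a non-zero point of the cone over the corresponding compact group would give a non-zero fixed vector. The fixed vectors form a $\g$-invariant subspace, so the ideal would act as zero, which is also impossible.

Hence $\s$ has no compact ideals, and so it has a basis of fewer than $n^2$ nilpotent elements $N$. Each $\kappa(N)$ is nilpotent, and Equation~\ref{eq:growth} gives $\|\exp(t\kappa(N))\|^2=O(t^{n-1})$. Thus $\kappa(N)^n=0$. By the Poincar\'e--Birkhoff--Witt theorem, the complex associative algebra $\mathcal K$ generated by $\kappa(\g)$ has dimension at most $n^{n^2}$.

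Choose representatives $\delta_1=\id,\delta_2,\dots,\delta_r$ for the left cosets of $\Delta\cap G^0$ in $\Delta$, where $r\leq m$. Write $\tau_y\delta_i=\delta_{i'}g_{y,i}$ with $g_{y,i}\in G^0$, and choose $K_{y,i}\in\mathcal K$ such that $\Ad_{K_{y,i}}$ covers $g_{y,i}$. Let $y$ act on $\CC^r\otimes\mathcal K$ by $e_i\otimes a\mapsto e_{i'}\otimes K_{y,i}a$. If a word $w$ takes $e_1\otimes I$ to $e_i\otimes a$, then
\[
P(w)=\tr\big(E\,L_{\delta_i}(a\rho_0a^\dagger)\big),
\]
where $L_{\delta_i}$ covers $\delta_i$. For each $i$ the right side is a PSD Hermitian form in $a$. Lemma~\ref{lem:normalize} now gives a NOOM of memory at most $mn^{n^2}$.

For fixed memory $D$, two linear representations of dimensions $n$ and $D^2$ agree if they agree on words of length less than $n+D^2$. The existence of a NOOM of memory $D$ is therefore a first-order sentence over the reals with algebraic coefficients, and is decidable by Tarski's theorem.
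\end{proof}

\section{Controlled Processes and Input-Output Models}
\label{app:control}

A controlled process assigns probabilities $P(y_1\cdots y_N\mid a_1\cdots a_N)$ to observations given actions, in such a way that summing over $y_N$ returns the probability of the first $N-1$ observations, whatever $a_N$ is. An \emph{IO-uLPS} represents such a process by Equation~\ref{eq:lps}, with one CP map $L_y^a$ for each pair of an action and an observation. Marginalizing any number of future steps leaves the probabilities unchanged, so the non-terminating limit exists and does not depend on future actions. An \emph{IO-HQMM} is an IO-uLPS in which $E=I$ and $\sum_yL_y^a$ preserves the trace for every $a$.

\citet[Appendix~C]{source} identify IO-HQMMs with non-terminating IO-uLPS. This is correct if one boundary matrix is fixed by the adjoint transfer operators of all actions, by the last step of Lemma~\ref{lem:normalize}. We show that this extra condition cannot be arranged in general, even with more memory.

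\begin{theorem}[IO-HQMM $\subsetneq$ IO-uLPS]
There is a controlled process with three actions that has an IO-uLPS of memory $3$ and no IO-HQMM of any finite memory.
\end{theorem}

\begin{proof}
For $u\in\R^2$ let $\nu(u)=(u_1^2,u_1u_2,u_2^2)^T$. Let $V$ be the five-dimensional span of the matrices $\nu(u)\nu(u)^T$, and let $x_0=\nu(e_1)\nu(e_1)^T$. We identify a functional on $V$ with the quartic in $u$ given by its values on these matrices. Put
\[
f_1=(u_1^2-u_2^2)^2,\quad f_2=4u_1^2u_2^2,\qquad f_3=u_1^4,\quad f_4=2u_1^2u_2^2,\quad f_5=u_2^4,
\]
and $\sigma=f_1+f_2=f_3+f_4+f_5$. On $V$ we have $\sigma=\tr(E\,\cdot)$ with $E=\diag(1,2,1)$. For $g\in SL_2(\R)$, define $\hat g$ by $\nu(gu)=\hat g\nu(u)$, so that $\Ad_{\hat g}$ preserves $V$.

The first action has the operators $x\mapsto f_i(x)x_0$ for $i=1,2$. The second has those for $i=3,4,5$. The third has the four operators $\epsilon\Ad_{\hat g}$ with $g=I\pm e_{12}$ and $g=I\pm e_{21}$, together with $x\mapsto\tr(E'x)x_0$. Here $E'=E-\epsilon\sum_g\hat g^TE\hat g$, and $\epsilon>0$ is small enough that $E'$ is PSD. For each action the sum of the operators preserves $\sigma$ on $V$. Each $f_i$ is the square of a linear function of $\nu(u)$, so all the operators are restrictions of CP maps on $3\times3$ matrices. This defines a controlled process with an IO-uLPS of memory $3$. Its representation on $V$ is minimal, since $SL_2(\mathbb Z)$ is Zariski dense in $SL_2(\R)$ and so acts irreducibly on $V$.

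Suppose that there is an IO-HQMM. Apply Lemma~\ref{lem:lift}, treating pairs $(a,y)$ as letters. The measurement operators $(L^a_y)^*(I)$ of the first two actions are PSD matrices $E_1,\dots,E_5$ with
\[
E_1+E_2=E_3+E_4+E_5=I,\qquad\tr(E_i\rho)=f_i(\pi\rho)\quad\text{for }\rho\in W .
\]
These relations pass to a rigid retract on replacing $E_i$ by $j^*(E_i)$. There $\kappa$ integrates to a representation $g\mapsto K_g$ of $SL_2(\R)$, which is a sum of symmetric powers $\operatorname{Sym}^k\CC^2$. The element $h=\diag(1,-1)$ has greatest eigenvalue $4$ on $V$, so Equation~\ref{eq:half} gives $k\leq2$.

Let $Q=\lim_{t\to\infty}e^{-2t}K_{\exp(th)}$. Its range consists of the highest weight vectors in the copies of $\operatorname{Sym}^2\CC^2$. Hence $K_gQ=\sum_{k=1}^3\nu_k(u)Q_k$ for $u=ge_1$, with fixed matrices $Q_k$. Let $\rho_0\in W$ be PSD with $\pi\rho_0=x_0$. Since $\exp(th)$ multiplies $x_0$ by $e^{4t}$, the matrix $Q\rho_0Q^\dagger$ also lies in $W$ and maps to $x_0$. Applying $\Ad_{K_g}$ and pairing with $E_i$ gives
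\[
f_i(u)=\nu(u)^TG_i\,\nu(u),\qquad(G_i)_{kl}=\re\tr\big(E_iQ_k\rho_0Q_l^\dagger\big).
\]
The $G_i$ are real $3\times3$ PSD matrices, and $G_1+G_2=G_3+G_4+G_5$.

We compare their $(1,3)$ entries. Each of $f_2,\dots,f_5$ vanishes at $e_1$ or at $e_2$. The first or third diagonal entry of its matrix is then zero, so $(G_i)_{13}=0$ for $i\geq2$. The quartic $f_1$ vanishes at $(1,\pm1)$, so $G_1$ annihilates $(1,\pm1,1)^T$, and hence $(1,0,1)^T$. Therefore $(G_1)_{13}=-(G_1)_{11}=-f_1(e_1)=-1$. The $(1,3)$ entry of $G_1+G_2=G_3+G_4+G_5$ now reads $-1=0$, a contradiction.
\end{proof}

\end{document}
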